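# Bayesian Variable Selection for Arbitrary Designs: The Posterior Factorizes Once a Few Directions Are Set Aside

Claude

*Autonomous unpublished manuscript*

## Abstract

We study posterior computation in the ultrahigh-dimensional linear model when nothing is assumed about the correlations among the covariates. For any design and any prior with independent bounded coefficients, we show that a few directions of the sample space can be set aside so that the posterior given the remaining data is close, in total variation, to a product measure. The directions and the product measure are computed in time linear in the number of covariates $p$. For a spike-and-slab prior with $k$ expected signals, the number of directions is of order $k^2\log^2p$, up to logarithmic factors in the signal-to-noise ratio. The exponent of $k$ cannot be lowered.

A second stage restores the data that were set aside. For bounded $k$, it samples from the full posterior in nearly linear time, at every signal strength, unless many distinguishable covariates crowd near one low-dimensional subspace. A variant selects the true model in nearly linear time under an identifiability condition alone, at the separation $2\sigma^2\log p$ that an orthogonal design already requires. All guarantees hold on average under the prior.

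*Key words:* Mean-field approximation; Model selection consistency; Multicollinearity; Screening consistency; Stochastic localization.

*AMS Subject Classifications:* 62F15; 62J05; 68Q25.

## 1. Introduction

In a genome-wide association study, a phenotype is regressed on a very large number of markers, few of which matter. The markers are strongly dependent, locally through linkage and globally through ancestry. A Bayesian analysis expresses the resulting uncertainty through a posterior distribution on $2^p$ models. Whether this distribution can be computed when the covariates are so dependent is a basic question.

In the frequentist paradigm, fast methods such as sure independence screening (Fan and Lv, 2008) and the LASSO rely on restrictions on the correlations. Best subset selection needs only identifiability of the true model (Guo *et al.*, 2020), but its tractable relaxations pay polynomially in a restricted condition number. Under complexity assumptions, such a price is unavoidable in the worst case (Zhang *et al.*, 2014; Lin *et al.*, 2026). Kelner *et al.* (2023) remove it when only a few eigenvalues are extreme. The closest frequentist result to ours is due to Chandrasekaran *et al.* (2025). For an arbitrary design and a *random* support, they obtain prediction error of order $n^{-1/2}$ in polynomial time. They allow adversarial coefficients, but they do not recover the support or quantify uncertainty.

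In the Bayesian literature, concentration of the posterior is well understood (Narisetty and He, 2014; Castillo *et al.*, 2015). Computational guarantees are narrower. Yang *et al.* (2016) prove rapid mixing of a model search under eigenvalue and signal strength conditions. Kumar *et al.* (2025, 2026) sample the posterior at any signal strength for Gaussian or restricted isometry designs. Mean-field approximations scale well (Carbonetto and Stephens, 2012), but their theory gives contraction rates (Ray and Szabó, 2022) or leading-order accuracy (Mukherjee and Sen, 2022), again under design conditions.

Our starting point is Mukhopadhyay and Dutta (2024). They propose a screening stage that uses the joint structure of the covariates at a cost linear in $p$, followed by a search among the retained covariates. Their assumptions permit severe multicollinearity. They study the posterior distributions that the two stages target, and argue informally that the screening search reaches its target. They also ask how the size of the screened set can be chosen from the data. This raises the question of what a Bayesian screening stage of linear cost can provably achieve on an arbitrary design.

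We show that it can absorb almost all of the data, almost exactly. Our first stage reveals the data gradually to a mean-field approximation, and stops reading any direction that is about to make the coefficients dependent. On every design, few directions are lost and the approximation is close in total variation to the true posterior given the data read (Theorem 1). The number of lost directions is optimal up to logarithmic factors (Theorem 2). To our knowledge, no earlier efficient method gives calibrated and informative inclusion probabilities without a condition on the design. Adding a second stage yields a sampler for the full posterior (Theorem 3) and exact selection at the sharp threshold (Theorem 4).

Several ingredients are borrowed. The gradual revelation of data is the stochastic localization of Eldan (2013), implemented by data thinning (Neufeld *et al.*, 2024). Summing the one-step errors of a factorized filter goes back to Boyen and Koller (1998). Gaussian walks that freeze dangerous directions appear in Lovett and Meka (2015), and van den Boom *et al.* (2021) split a regression likelihood along a fixed subspace. Montanari (2008) and Eldan (2020) weaken dependence by *adding* side information about the unknown, which a statistician does not have. Here dependence is avoided by *withholding* information, which can always be done.

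Section 2 describes the model and the priors, and Section 3 the algorithm. The results are stated in Section 4 and their limitations are discussed in Section 5. All proofs are in Section A.

## 2. The model and the prior setup

Let
$$\mathbf y=X\boldsymbol\beta+\mathbf e,\qquad \mathbf e\sim N(\mathbf 0,\sigma^2I_n),\tag{1}$$
where $X$ is a non-stochastic $n\times p$ matrix with columns $\mathbf x_1,\ldots,\mathbf x_p$. The error variance is known, and we rescale so that $\sigma=1$. The true model is $\gamma_c=\{j:\beta_j\ne0\}$.

We write $P_V$ for the orthogonal projection onto a subspace $V$, and $P(\gamma)$ for the projection onto the span of the columns in $\gamma$. Total variation distance is denoted by $d_{\rm TV}$. The symbols $\mathbb P$ and $\mathbb E$ refer to the joint law of $\boldsymbol\beta$, drawn from the prior, the errors, and the randomness of the algorithm.

### 2.1. Prior specification

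The prior is a product $\Pi=\pi_1\otimes\cdots\otimes\pi_p$. For a distribution $\nu$ on the real line, define
$$\nu^{\theta,\tau}(db)\propto\exp(\theta b-\tau b^2/2)\,\nu(db).$$
This is the posterior of $b\sim\nu$ after observing $\theta\sim N(\tau b,\tau)$. Let $I(\nu,\tau)$ be the mutual information between $b$ and $\theta$ in this scalar experiment.

Suppose that $\pi_j$ is supported on an interval of length $\ell_j$. The algorithm uses a positive integer $T$ and a positive number $H$ such that
$$T\ge\max_j\ell_j^2\|\mathbf x_j\|^2,\qquad H\ge\sum_{j=1}^pI(\pi_j,\|\mathbf x_j\|^2).\tag{2}$$
Thus $T$ bounds the signal-to-noise ratio, and $H$ measures the entropy of the prior at the resolution of the noise. Neither depends on the angles between the columns.

The main example is the spike-and-slab prior
$$\pi_j=(1-k/p)\,\delta_0+(k/p)\,G,\tag{3}$$
where $k\ge1$ and $G$ is a distribution on $[-A,A]\setminus\{0\}$. Conditioning on the inclusion indicator and using the Gaussian capacity bound, we may take
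$$T=\big\lceil4A^2\max_j\|\mathbf x_j\|^2\big\rceil,\qquad H=k\log(ep/k)+\tfrac k2\log(1+T).\tag{4}$$

Given $\sigma$, the prior of Mukhopadhyay and Dutta (2024) has $k=1$ and $G=N(0,g_n)$. Truncating a normal slab at $A^2=2g_n\log(2k/\delta)$ changes $\mathbb P$ by at most $\delta$ in total variation. Our results therefore cover normal slabs, with an additional error $O(\delta)$.

## 3. Implementation in ultrahigh-dimensional settings

Fix a tolerance $\delta\in(0,1)$ and put
$$h=\frac1T,\qquad s=\frac{\delta^2}{4H\log(eT)},\qquad D=\frac{32H^2\log(eT)}{\delta^3}.\tag{5}$$

**Stage 1: Screening.**

1. *Initialization.* Draw independent $\mathbf w_1,\ldots,\mathbf w_T\sim N(\mathbf 0,hI_n)$, with average $\bar{\mathbf w}$, and set $\mathbf z_t=h\mathbf y+\mathbf w_t-\bar{\mathbf w}$. Given $\boldsymbol\beta$, the $\mathbf z_t$ are independent $N(hX\boldsymbol\beta,hI_n)$ vectors with sum $\mathbf y$. Set $R_0=I_n$ and $\theta_j=\tau_j=0$ for all $j$. Carry out Steps 2 and 3 for $t=1,\ldots,T$.

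2. *Deflation.* Let $m_{jt}$ and $v_{jt}$ be the mean and variance of $\pi_j^{\theta_j,\tau_j}$. Form
$$S_t=h\sum_jv_{jt}\,R_{t-1}\mathbf x_j\mathbf x_j'R_{t-1}.$$
Obtain $R_t$ by subtracting from $R_{t-1}$ the projection onto the eigenvectors of $S_t$ whose eigenvalues exceed $s/t$.

3. *Update.* Compute the residual $\boldsymbol\zeta_t=R_t(\mathbf z_t-hX\mathbf m_t)$. Independently for each $j$, draw $b_{jt}\sim\pi_j^{\theta_j,\tau_j}$. With $a_{jt}=h\|R_t\mathbf x_j\|^2$, set
$$\theta_j\leftarrow\theta_j+\mathbf x_j'\boldsymbol\zeta_t+a_{jt}b_{jt},\qquad\tau_j\leftarrow\tau_j+a_{jt}.$$

The output is the subspace $V=\ker R_T$ and the product measure
$$\widehat\Pi=\bigotimes_{j=1}^p\pi_j^{\theta_j,\tau_j},\qquad\text{with inclusion probabilities }\hat q_j=\widehat\Pi(\beta_j\ne0).$$

Let $\mathcal Z=(\boldsymbol\zeta_t,\mathbf b_t)_{t\le T}$ be the record of this stage. It is a randomized function of $\mathbf y$. The projections $R_t$ are nested, so $\mathcal Z$ determines $V$ and *all of the response outside* $V$:
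$$(I-P_V)\mathbf y=R_T\sum_t(\boldsymbol\zeta_t+hX\mathbf m_t).$$
For the same reason, $\|(I-P_V)\mathbf x_j\|^2\le\tau_j\le\|\mathbf x_j\|^2$.

The data set aside are summarized by $\mathbf r=\sum_t(I-R_t)\mathbf z_t\in V$. With $\Lambda=h\sum_t(I-R_t)$, their likelihood is
$$\mathcal L(\boldsymbol\beta)=\exp\big(\mathbf r'X\boldsymbol\beta-\tfrac12\boldsymbol\beta'X'\Lambda X\boldsymbol\beta\big).$$
Let $\widehat\Pi_{\mathcal L}$ be the probability measure proportional to $\mathcal L\,d\widehat\Pi$.

**Stage 2(a): Posterior sampling.** Draw $M$ independent vectors from $\widehat\Pi$. Return one of them, chosen with probability proportional to $\mathcal L$.

**Stage 2(b): Model selection.** Fix $\eta\in(0,1)$ and let $d=\lceil D/\eta\rceil$. For this variant, first draw $\mathbf w\sim N(\mathbf 0,I_n)$ and split the response into
$$\mathbf y^{(1)}=\sqrt{1-\eta}\,\mathbf y+\sqrt\eta\,\mathbf w,\qquad\mathbf y^{(2)}=\sqrt\eta\,\mathbf y-\sqrt{1-\eta}\,\mathbf w.$$
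These are independent given $\boldsymbol\beta$. Run Stage 1 on $\mathbf y^{(1)}$ with the design $\sqrt{1-\eta}\,X$, and retain
$$\gamma^\star=\{j:\hat q_j\ge\delta/(d+k+1)\}.$$
With $\tilde{\mathbf x}_j=\{I-P(\gamma^\star\setminus\{j\})\}\mathbf x_j$, return
$$\hat\gamma=\Big\{j\in\gamma^\star:|\tilde{\mathbf x}_j'\mathbf y^{(2)}|>\|\tilde{\mathbf x}_j\|\sqrt{(\eta/2)\log p}\Big\}.$$

**Remark 1:** We count arithmetic operations, with unit cost for a mean, variance or draw of a scalar distribution $\pi_j^{\theta,\tau}$. Stage 1 costs $O\{T(pn^2+n^3)\}$. Stage 2(a) costs $O\{Mn(p+n)\}$, and Stage 2(b) adds a polynomial in $n$ and $|\gamma^\star|$.

**Remark 2:** The reason for Step 2 is as follows. Step $t$ gains information in proportion to the trace of $R_tS_tR_t$, but creates dependence only in proportion to its Frobenius norm. Removing the large eigenvalues makes the second quantity small. The entropy of the prior bounds the sum of the traces, and with it the number of eigenvectors that can ever be removed.

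## 4. Posterior accuracy and model selection consistency

**Assumptions:** Theorem 1 uses only (2). The asymptotic results use one or both of the following.

**(B1)** The prior is (3), with $T$ and $H$ as in (4). As $p\to\infty$, we have $\delta\to0$ and $\log(nkT/\delta)=o(\log p)$.

**(B2)** For every $\epsilon>0$, all large $p$, and every subspace $V$ of dimension at most $D$, the set
$$\big\{bP_V\mathbf x_j:\ j\le p,\ |b|\le A,\ \|b(I-P_V)\mathbf x_j\|^2\le3\log p\big\}$$
can be covered by $p^\epsilon$ balls of radius $\epsilon\sqrt{\log p}$.

Assumption (B1) describes the ultrahigh-dimensional regime. Its growth condition holds if $\log p=b_0n^r$ and $k$, $T$ and $1/\delta$ are at most polynomial in $n$. Under (B1), Stage 1 costs $p^{1+o(1)}$ and $D=O\{k^2\log^2p\,\log(eT)/\delta^3\}$. Assumption (B2) is used only in Theorem 3.

### 4.1. Accuracy of the first stage

**Theorem 1:** Consider the model (1) with any design matrix and any product prior satisfying (2). For every $\delta\in(0,1)$, Stage 1 has the following properties.

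A. Few directions are set aside: $\ \mathbb P(\dim V>D)\le2\delta$.

B. The posterior given the data read is nearly the computed product measure:
$$\mathbb E\,d_{\rm TV}\big\{\mathbb P(\boldsymbol\beta\in\cdot\mid\mathcal Z),\ \widehat\Pi\big\}\le2\delta.$$

C. Restoring the remaining data gives the full posterior:
$$\mathbb E\,d_{\rm TV}\big\{\Pi(\cdot\mid\mathbf y),\ \widehat\Pi_{\mathcal L}\big\}\le2\delta.$$

The distance in part B concerns the joint law of all $p$ coefficients. Columns may be repeated or linearly dependent, and signals may be arbitrarily weak.

**Remark 3:** Part B gives a data-driven screening size. Take the smallest set $\gamma$ with $\sum_{j\notin\gamma}\hat q_j\le\alpha$. On every design, it contains the true model with probability at least $1-\alpha-2\delta$.

The next theorem shows that $H^2$ in (5) cannot be replaced by a smaller power of $H$, even with unlimited computation. The example rests on the birthday effect. Chandrasekaran *et al.* (2025) found a quadratic barrier of similar form for preconditioners.

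**Theorem 2:** Let $X=[I_n,\,-I_n]$, and let each $\beta_j$ equal $6\sqrt n$ with probability $n^{-1/2}$ and zero otherwise. Then (2) holds with $T=36n$ and $H=O(\sqrt n\log n)$. Let $\mathcal Z$ be any randomized function of $\mathbf y$ that determines a subspace $V$, the vector $(I-P_V)\mathbf y$, and a product measure $\widehat\Pi$. For all large $n$,
$$9\,\mathbb E\,d_{\rm TV}\big\{\mathbb P(\boldsymbol\beta\in\cdot\mid\mathcal Z),\ \widehat\Pi\big\}+\mathbb P(\dim V>n/4)\ge\tfrac13.$$

### 4.2. Sampling from the full posterior

**Theorem 3:** Assume (B1) and (B2), with $k$ bounded. Fix any $\alpha>0$ and let $M=\lceil p^\alpha\rceil$. Then Stages 1 and 2(a) cost $p^{1+\alpha+o(1)}$, and their output $\tilde{\boldsymbol\beta}$ satisfies
$$\mathbb E\,d_{\rm TV}\big\{\mathbb P(\tilde{\boldsymbol\beta}\in\cdot\mid\mathbf y),\ \Pi(\cdot\mid\mathbf y)\big\}\to0.$$

Thus the only possible obstacle to sampling in nearly linear time is a collection of $p^{\Omega(1)}$ distinguishable signals near one subspace of dimension $D$. Such an obstacle is believed to be real. A Gaussian design with $n$ a small multiple of $k\log p$ has this form, and recovery there is conjectured to be hard (Bandeira *et al.*, 2022).

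**Remark 4:** Suppose there is a subspace $F$, with $\dim F\cdot\log(eT)=o(\log p)$, with the following property. After $F$ is projected out, each non-zero column has absolute correlation above $\varrho$ with at most $p^{o(1)}$ others, where $\varrho^2D\to0$. Under (B1), this implies (B2), by Lemma 6. Unknown latent factors may therefore be combined with arbitrary local dependence, and no lower bound on any eigenvalue is needed. Gaussian designs with identity, equicorrelated or fixed autoregressive covariance qualify with high probability when $D\log p=o(n)$. Kumar *et al.* (2025, 2026) require much more of the design, but allow $k$ to grow.

### 4.3. Consistency of the two-stage selection

Here $k$ may grow. Let
$$\rho_j(d)=\min\big\{\|\{I-P(\gamma)\}\mathbf x_j\|:\ j\notin\gamma,\ |\gamma|\le d\big\}$$
measure the part of $\mathbf x_j$ that no $d$ other columns can imitate.

**Theorem 4:** Assume (B1), with any design. Fix $\eta\in(0,1)$, and put $c_\eta=2(1-\eta)^{-4}$ and $d^\star=\lceil k(d+k+1)/\delta^2\rceil$.

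A. With probability tending to one, $|\gamma^\star|\le d^\star$, the total cost of Stages 1 and 2(b) is $p^{1+o(1)}$, and $\gamma^\star$ contains every $j$ with $\beta_j^2\rho_j(d)^2\ge c_\eta\log p$.

B. Let $\mathcal S$ be the event that $\beta_j^2\rho_j(d^\star)^2\ge c_\eta\log p$ for all $j\in\gamma_c$. Then $\mathbb P(\mathcal S\cap\{\hat\gamma\ne\gamma_c\})\to0$. If $\mathbb P(\mathcal S)\to1$, the full posterior probability of the model $\hat\gamma$ tends to one in probability.

C. Suppose instead that $A^2\max_j\|\mathbf x_j\|^2\le(2-\epsilon)\log p$ for a fixed $\epsilon>0$. Then any data-dependent set of at most $p^{o(1)}$ covariates is disjoint from $\gamma_c$ with probability tending to one.

Part C is the classical detection bound. It shows that the constant $2=\lim_{\eta\to0}c_\eta$ is already necessary for orthogonal columns, where $\rho_j(d)=\|\mathbf x_j\|$.

**Remark 5:** Let $\boldsymbol\mu=X\boldsymbol\beta$. The event $\mathcal S$ holds if $\boldsymbol\mu'\{I-P(\gamma)\}\boldsymbol\mu\ge c_\eta\log p$ for every $\gamma\not\supseteq\gamma_c$ with $|\gamma|\le d^\star+|\gamma_c|$. This has the form of condition (A4) of Mukhopadhyay and Dutta (2024). It asks for a smaller separation, over models larger than their $O(\log n)$. No eigenvalue condition accompanies it, and the conclusion concerns the output of the algorithm itself.

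## 5. Concluding remarks

Multicollinearity is usually regarded as the reason that mean-field approximations and fast screening rules fail. Under a sparse product prior, its effect can be confined to about $k^2\log^2p$ directions, chosen while the data are being read. The rest of the data can be processed at a cost linear in $p$, with a small error in total variation.

The results have limitations. The errors are Gaussian with known variance, and the guarantees are averages under the prior. The cost is polynomial in the signal-to-noise ratio, so the nearly linear bounds exclude slabs whose variance is a power of $p$. The constants in (5) are conservative, and we report no numerical study. Theorem 1 is informative only when $D<n$. For $\log p=b_0n^r$ and bounded $k$, this means $r<1/2$, and the range $1/2\le r\le1$ remains open. Finally, we have replaced the swap search of Mukhopadhyay and Dutta (2024), and we make no claim about that search.

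## References

Bandeira, A. S., El Alaoui, A., Hopkins, S. B., Schramm, T., Wein, A. S., and Zadik, I. (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. arXiv:2205.09727.

Boyen, X. and Koller, D. (1998). Tractable inference for complex stochastic processes. In *Uncertainty in Artificial Intelligence*, 33–42.

Carbonetto, P. and Stephens, M. (2012). Scalable variational inference for Bayesian variable selection in regression, and its accuracy in genetic association studies. *Bayesian Analysis*, **7**, 73–108.

Castillo, I., Schmidt-Hieber, J., and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *The Annals of Statistics*, **43**, 1986–2018.

Chandrasekaran, G., Meka, R., and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *The Annals of Applied Probability*, **28**, 1099–1135.

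Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, **23**, 532–569.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, **176**, 737–755.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B*, **70**, 849–911.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Zeitschrift für Angewandte Mathematik und Mechanik*, **21**, 364–379.

Guo, Y., Zhu, Z., and Fan, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.

Kelner, J. A., Koehler, F., Meka, R., and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.

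Kumar, S., Sarkar, P., Tian, K., and Zhu, Y. (2025). Spike-and-slab posterior sampling in high dimensions. In *Conference on Learning Theory*.

Kumar, S., Sarkar, P., Tian, K., and Zhu, Y. (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.

Lin, H., Mirrokni, V., and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, **44**, 1573–1582.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, **19**, 385–403.

Mukherjee, S. and Sen, S. (2022). Variational inference in high-dimensional linear regression. *Journal of Machine Learning Research*, **23**.

Mukhopadhyay, M. and Dutta, S. (2024). Bayesian variable selection for ultrahigh-dimensional sparse linear models. *Statistics and Applications*, **22**(3), 485–508.

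Narisetty, N. N. and He, X. (2014). Bayesian variable selection with shrinking and diffusing priors. *The Annals of Statistics*, **42**, 789–817.

Neufeld, A., Dharamshi, A., Gao, L. L., and Witten, D. (2024). Data thinning for convolution-closed distributions. *Journal of Machine Learning Research*, **25**.

Ray, K. and Szabó, B. (2022). Variational Bayes for high-dimensional linear regression with sparse priors. *Journal of the American Statistical Association*, **117**, 1270–1281.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *The Annals of Mathematical Statistics*, **41**, 1397–1409.

van den Boom, W., Reeves, G., and Dunson, D. B. (2021). Approximating posteriors with high-dimensional nuisance parameters via integrated rotated Gaussian approximation. *Biometrika*, **108**, 269–282.

Yang, Y., Wainwright, M. J., and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *The Annals of Statistics*, **44**, 2497–2532.

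Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. arXiv:1402.1918.

## A. ANNEXURE

Let $\mathcal Z_t$ be the record of the first $t$ steps, and $\nu_{jt}$ the $j$th factor after step $t$, with $\nu_{j0}=\pi_j$. The quantities $R_t$, $m_{jt}$, $v_{jt}$ and $a_{jt}$ are functions of $\mathcal Z_{t-1}$. Put
$$\omega_{jt}=\mathbf x_j'\boldsymbol\zeta_t+a_{jt}b_{jt},\qquad C_t=R_tS_tR_t.$$
By construction,
$$a_{jt}\ell_j^2\le1,\qquad\lambda_{\max}(C_t)\le s/t,\qquad\operatorname{tr}C_t=\sum_ja_{jt}v_{jt}.\tag{6}$$

Under $\mathbb P$, given $\boldsymbol\beta$ and $\mathcal Z_{t-1}$, the residual $\boldsymbol\zeta_t$ is $N\{hR_tX(\boldsymbol\beta-\mathbf m_t),hR_t\}$ and independent of $\mathbf b_t$.

Define an auxiliary law $\mathbb Q$ of $(\boldsymbol\beta,\mathcal Z)$ as follows. Run Stage 1, but draw each $\boldsymbol\zeta_t$ from $N(\mathbf 0,hR_t)$, independently of $\mathbf b_t$. At the end, draw $\boldsymbol\beta\sim\widehat\Pi$. The main step will be to show that $d_{\rm TV}(\mathbb P,\mathbb Q)\le\delta$.

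### A.1. Auxiliary results

**Lemma 1:** Let $\nu$ have mean $m$, variance $v$, and support in an interval of length $\ell$. Let $a\ell^2\le1$, $b\sim\nu$ and $\omega\mid b\sim N(ab,a)$. Put $\Delta=E(b\mid\omega)-m$. Then
$$E\Delta^2\le2av^2,\qquad av/4\le I(\nu,a)\le av/2.$$

**Proof:** Assume $a>0$. Let $\xi=b-m$, let $\xi'$ be an independent copy, and put $Y=(\omega-am)/\sqrt a$. Then $|a\xi\xi'|\le1$ and $av\le1/4$. The density of $Y$ relative to $N(0,1)$ is
$$c(Y)=E_\xi\exp(\sqrt a\,\xi Y-a\xi^2/2)\ge e^{-av/2}\ge e^{-1/8},$$
by Jensen's inequality. Write $E_0$ for expectation over a standard normal $Y$. Bayes' formula gives
$$E\Delta^2=E_0\frac{\{E_\xi\,\xi\exp(\sqrt a\,\xi Y-a\xi^2/2)\}^2}{c(Y)}\le e^{1/8}E\{\xi\xi'(e^{a\xi\xi'}-1)\}\le e^{1/8}(e-1)av^2\le2av^2.$$
Further, $I(\nu,a)=av/2-E\log c(Y)$, and
$$0\le E\log c(Y)\le E_0c^2-1=Ee^{a\xi\xi'}-1\le a^2v^2\le av/4.\qquad\square$$

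**Lemma 2:** The following statements hold under $\mathbb Q$.

(a) The law of $\beta_j$ given $\mathcal Z_t$ is $\nu_{jt}$. The law of $\omega_{jt}$ given $(\mathcal Z_{t-1},\beta_j)$ is $N(a_{jt}\beta_j,a_{jt})$.

(b) $\sum_{t=1}^T\mathbb E_{\mathbb Q}\operatorname{tr}C_t\le4H$.

**Proof: Part (a).** Given $\mathcal Z_{t-1}$, the variable $\omega_{jt}$ has the marginal law of the observation in Lemma 1, with prior $\nu_{j,t-1}$, and $\nu_{jt}$ is the corresponding posterior. Hence $(\nu_{jt})_t$ is a martingale. Since $\beta_j\sim\nu_{jT}$ given $\mathcal Z_T$, the first claim follows. Therefore, given $\mathcal Z_{t-1}$, the pair $(\beta_j,\omega_{jt})$ has the joint law of $(b,\omega)$ in Lemma 1. This is the second claim.

**Part (b).** By the chain rule and Lemma 1, the mutual information between $\beta_j$ and $\mathcal Z$ is
$$\sum_t\mathbb E_{\mathbb Q}I(\nu_{j,t-1},a_{jt})\ge\tfrac14\sum_t\mathbb E_{\mathbb Q}(a_{jt}v_{jt}).$$
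Append one more observation $\omega\sim N(a\beta_j,a)$, with $a=\|\mathbf x_j\|^2-\tau_j\ge0$. The posterior of $\beta_j$ becomes $\pi_j^{\theta,\|\mathbf x_j\|^2}$, where $\theta=\theta_j+\omega$.

By part (a), given $\beta_j$, the variable $\theta-\|\mathbf x_j\|^2\beta_j$ is a sum of conditionally centered normal increments whose conditional variances add up to the constant $\|\mathbf x_j\|^2$. Its moment generating function is therefore that of $N(0,\|\mathbf x_j\|^2)$. So the mutual information between $\beta_j$ and $(\mathcal Z,\omega)$ equals $I(\pi_j,\|\mathbf x_j\|^2)$. Appending an observation cannot reduce information. Now sum over $j$ and use (2). $\square$

**Lemma 3:** Fix $\mathcal Z_{t-1}$ and let $\mathbf b_t\sim\bigotimes_j\nu_{j,t-1}$. Consider two laws of $(\boldsymbol\beta,\boldsymbol\zeta_t,\mathbf b_t)$.

(i) Independently of $\mathbf b_t$, draw $\boldsymbol\beta\sim\bigotimes_j\nu_{j,t-1}$ and then $\boldsymbol\zeta_t\sim N\{hR_tX(\boldsymbol\beta-\mathbf m_t),hR_t\}$.

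(ii) Independently of $\mathbf b_t$, draw $\boldsymbol\zeta_t\sim N(\mathbf 0,hR_t)$. Then draw $\boldsymbol\beta\sim\bigotimes_j\nu_{jt}$.

Their total variation distance is at most $(\operatorname{tr}C_t^2)^{1/2}$.

**Proof:** Drop the index $t$. Write $\nu_j$ and $\nu_j^+$ for the factors before and after the update. Let $m_j+\Delta_j$ and $v_j^+$ be the mean and variance of $\nu_j^+$. Put $g_{jl}=h\mathbf x_j'R\mathbf x_l$, so that $g_{jj}=a_j$ and $\operatorname{tr}C^2=\sum_{j,l}g_{jl}^2v_jv_l$.

With expectations under (ii), the Kullback–Leibler divergence of (ii) from (i) is
$$\mathrm{KL}=\sum_jE\log\frac{d\nu_j^+}{d\nu_j}(\beta_j)-E\,\boldsymbol\zeta'X(\boldsymbol\beta-\mathbf m)+\frac h2E\|RX(\boldsymbol\beta-\mathbf m)\|^2.\tag{7}$$

The first term is $\sum_jI(\nu_j,a_j)\le\frac12\sum_ja_jv_j$.

For the second, $\mathbf x_j'\boldsymbol\zeta\sim N(0,a_j)$ is independent of $b_j$, and $\partial\Delta_j/\partial\omega_j=v_j^+$. Gaussian integration by parts gives
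$$E\{\mathbf x_j'\boldsymbol\zeta\,(\beta_j-m_j)\}=E(\mathbf x_j'\boldsymbol\zeta\,\Delta_j)=a_jEv_j^+=a_j(v_j-E\Delta_j^2).$$

For the third, each $\beta_j$ has marginal law $\nu_j$, and the coordinates are independent given $(\boldsymbol\zeta,\mathbf b)$. So this term equals $\frac12\sum_ja_jv_j+\frac12\sum_{j\ne l}g_{jl}E(\Delta_j\Delta_l)$.

The terms $a_jv_j$ cancel in (7), leaving
$$\mathrm{KL}\le\sum_ja_jE\Delta_j^2+\frac12\sum_{j\ne l}g_{jl}E(\Delta_j\Delta_l).\tag{8}$$

The inequality of Gebelein (1941) states that $|E f(U)g(U')|\le|\mathrm{corr}(U,U')|\,\|f(U)\|_2\|g(U')\|_2$ whenever $(U,U')$ is bivariate normal and $f(U)$, $g(U')$ are centered. Here $E(\Delta_j\mid\boldsymbol\zeta)$ is a centered function of $\mathbf x_j'\boldsymbol\zeta$, and the $\Delta_j$ are independent given $\boldsymbol\zeta$. Hence, by Lemma 1, for $j\ne l$,
$$|E(\Delta_j\Delta_l)|\le\frac{|g_{jl}|}{\sqrt{a_ja_l}}\sqrt{2a_jv_j^2}\sqrt{2a_lv_l^2}=2|g_{jl}|v_jv_l.$$
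The final bound is trivial if $a_ja_l=0$. Substituting in (8) gives $\mathrm{KL}\le2\operatorname{tr}C^2$. Pinsker's inequality completes the proof. $\square$

**Lemma 4:** Assume (B1). There is a set $\mathcal F$ of covariates, determined by $\mathcal Z$, with $\mathbb E_{\mathbb Q}|\mathcal F|\le k+1$, such that with $\mathbb Q$-probability at least $1-\delta$,
$$\tau_j\beta_j^2\le\{2+o(1)\}\log p\quad\text{for all }j\notin\mathcal F.$$

**Proof:** We use the mixture method of Robbins (1970). Put $\varepsilon_j=\theta_j-\tau_j\beta_j$. By Lemma 2(a), $\exp(\lambda\varepsilon_j-\lambda^2\tau_j/2)$ has mean one given $\beta_j$, for every $\lambda$. Integrate over $\lambda\sim N(0,A^2)$, use $A^2\tau_j\le T$, and apply Markov's inequality. This gives
$$\mathbb Q\big\{\varepsilon_j^2>2x(\tau_j+A^{-2})\mid\beta_j\big\}\le\sqrt{1+T}\,e^{-x}.\tag{9}$$

Let $x_0=\log(p\sqrt{1+T})$, $x_1=\log(k\sqrt{1+T}/\delta)$ and $\mathcal F=\{j:\theta_j^2>2x_0(\tau_j+A^{-2})\}$. By (9), the expected number of inactive covariates in $\mathcal F$ is at most one. The expected number of active covariates is $k$.

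By (9) again, with probability at least $1-\delta$ every active $j$ has $\varepsilon_j^2\le2x_1(\tau_j+A^{-2})$. If also $j\notin\mathcal F$, then $\tau_j^2\beta_j^2\le K(\tau_j+A^{-2})$, where $K=2(\sqrt{x_0}+\sqrt{x_1})^2$. Thus $u=\tau_j\beta_j^2$ satisfies $u^2\le K(u+1)$, and so $u\le K+1$. Under (B1), $K=\{2+o(1)\}\log p$. $\square$

**Lemma 5:** If $\dim V\le D$ and $d\ge D/\eta$, then the set
$$\mathcal W=\{j:\|(I-P_V)\mathbf x_j\|<(1-\eta)\rho_j(d)\}$$
has at most $d$ elements.

**Proof:** Otherwise take $N=d+1$ elements of $\mathcal W$, and let $U$ have the corresponding columns $\mathbf x_j/\rho_j(d)$. Each column is at distance at least one from the span of the others. So $U$ has rank $N$ and the diagonal entries of $(U'U)^{-1}$ are at most one. Hence $U^+=(U'U)^{-1}U'$ has $\|U^+\|_F^2\le N$. Since $UU^+$ is a projection of rank $N$,
$$N-D\le\operatorname{tr}\{(I-P_V)UU^+\}\le\|(I-P_V)U\|_F\|U^+\|_F<(1-\eta)N.$$
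This contradicts $N>D/\eta$. $\square$

**Lemma 6:** Under (B1), the condition of Remark 4 implies (B2).

**Proof:** Fix $\epsilon\in(0,1)$ and $V$. Let $W$ be the orthogonal complement of $F$ in $V+F$, so $\dim W\le D$. Let $\mathbf u_j$ be $(I-P_F)\mathbf x_j$ normalized to unit length, or zero if that vector vanishes. Call $j$ exceptional if $\|P_W\mathbf u_j\|^2>\epsilon^2/24$.

If $U$ collects the $N$ exceptional $\mathbf u_j$, then
$$N\epsilon^2/24\le\operatorname{tr}(P_WUU')\le\sqrt D\,\|U'U\|_F\le\{D(Np^{o(1)}+N^2\varrho^2)\}^{1/2}.$$
Hence $N=p^{o(1)}$. Each exceptional column contributes a segment of length at most $\sqrt T$ to the set in (B2). These segments are covered by $p^{o(1)}$ unit balls.

For any other $j$, the bound $\|b(I-P_V)\mathbf x_j\|^2\le3\log p$ gives $\|b(I-P_{V+F})\mathbf x_j\|^2\le3\log p$, and so $\|bP_W\mathbf x_j\|^2\le(\epsilon^2/4)\log p$. Also $P_V\mathbf x_j=P_V(P_F+P_W)\mathbf x_j$. The vectors $bP_F\mathbf x_j$ lie in a ball of radius $\sqrt T$ in $F$, which is covered by $(3\sqrt T)^{\dim F}=p^{o(1)}$ unit balls. Projecting their centers onto $V$ gives the required cover. $\square$

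### A.2. Main results

#### A.2.1. Proof of Theorem 1

**Proof:** For $0\le t\le T$, define a law $\mathbb Q_t$ of $(\boldsymbol\beta,\mathcal Z)$ as follows. Run the first $t$ steps as under $\mathbb Q$. Draw $\boldsymbol\beta\sim\bigotimes_j\nu_{jt}$. Run the remaining steps as under $\mathbb P$ with this $\boldsymbol\beta$. Then $\mathbb Q_0=\mathbb P$ and $\mathbb Q_T=\mathbb Q$.

Under $\mathbb Q_{t-1}$ and $\mathbb Q_t$, the record $\mathcal Z_{t-1}$ has its $\mathbb Q$-law. Given this record, the laws of $(\boldsymbol\beta,\boldsymbol\zeta_t,\mathbf b_t)$ are those of Lemma 3. The later steps use the same kernels. By the triangle inequality, (6), the Cauchy–Schwarz inequality and Lemma 2(b),
$$d_{\rm TV}(\mathbb P,\mathbb Q)\le\sum_{t=1}^T\mathbb E_{\mathbb Q}\Big(\frac st\operatorname{tr}C_t\Big)^{1/2}\le\Big(\sum_{t=1}^T\frac st\Big)^{1/2}(4H)^{1/2}\le\delta.\tag{10}$$

**[Part A.]** Let $N_t$ be the number of directions removed at step $t$. Then $sN_t/t\le\operatorname{tr}S_t-\operatorname{tr}C_t$. Put $c_0=\operatorname{tr}S_1$ and $c_t=\mathbb E_{\mathbb Q}\operatorname{tr}C_t$ for $t\ge1$.

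We have $\operatorname{tr}S_{t+1}=\sum_ja_{jt}v_{j,t+1}$, and posterior variances decrease in conditional expectation. So $\mathbb E_{\mathbb Q}\operatorname{tr}S_{t+1}\le c_t$. By Lemma 1, $c_0\le4\sum_jI(\pi_j,h\|\mathbf x_j\|^2)\le4H$. Therefore
$$s\,\mathbb E_{\mathbb Q}\dim V\le\sum_{t=1}^Tt(c_{t-1}-c_t)\le\sum_{t=0}^{T-1}c_t\le8H.$$
Since $8H/s=\delta D$, Markov's inequality gives
$$\mathbb Q(\dim V>D)\le\delta.\tag{11}$$
Together with (10), this proves part A.

**[Part B.]** Let $\mathbb P'$ draw $\mathcal Z$ from $\mathbb P$ and then $\boldsymbol\beta$ from $\widehat\Pi$. The expectation in part B equals $d_{\rm TV}(\mathbb P,\mathbb P')$. The laws $\mathbb P'$ and $\mathbb Q$ have the same conditional distribution of $\boldsymbol\beta$ given $\mathcal Z$, so $d_{\rm TV}(\mathbb P',\mathbb Q)\le\delta$ by (10). The triangle inequality gives the claim.

**[Part C.]** Given $\boldsymbol\beta$ and the past, $(I-R_t)\mathbf z_t$ is independent of $R_t\mathbf z_t$, and Stage 1 never uses it. So given $(\boldsymbol\beta,\mathcal Z)$, we have $\mathbf r\sim N(\Lambda X\boldsymbol\beta,\Lambda)$. Extend $\mathbb Q$ by this same kernel, which preserves (10). The $\mathbb Q$-posterior given $(\mathcal Z,\mathbf r)$ is then $\widehat\Pi_{\mathcal L}$.

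The pair $(\mathcal Z,\mathbf r)$ is a randomized function of $\mathbf y$, and it determines $\mathbf y=\mathbf r+\sum_t(\boldsymbol\zeta_t+hR_tX\mathbf m_t)$. Hence the $\mathbb P$-posterior given this pair is $\Pi(\cdot\mid\mathbf y)$. Now repeat the argument of part B. $\square$

#### A.2.2. Proof of Theorem 2

**Proof:** Write $A=6\sqrt n$ and $q=n^{-1/2}$. The entropy of the prior is at most $2nq\log(e/q)$, which gives the stated $H$. Let $\varepsilon$ be the expected total variation distance. Rounding each coordinate does not increase this distance, so we may assume that $\widehat\Pi$ lives on $\{0,A\}^p$.

Let $\mathcal H$ index the standard basis vectors of $\mathbb R^n$ whose squared distance from $V$ is at least $1/2$. Then $|\mathcal H|\ge n-2\dim V$. Let $J$ index the $2|\mathcal H|$ corresponding columns. We show that a small $\varepsilon$ would make $\boldsymbol\beta_J$ predictable from $\mathcal Z$, and then that it is not predictable.

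Define
$$\mathcal B=\{\mathbf b\in\{0,A\}^p:\|(I-P_V)(\mathbf y-X\mathbf b)\|\le2\sqrt n\}.$$
This set is determined by $\mathcal Z$ and contains $\boldsymbol\beta$ with probability $1-o(1)$. So $\mathbb E\widehat\Pi(\mathcal B^c)\le\varepsilon+o(1)$. Since $A/\sqrt2>4\sqrt n$, two elements of $\mathcal B$ cannot differ in just one coordinate if that coordinate is in $J$.

Fix $\mathcal Z$, and put $\lambda=\sum_{j\in J}2\hat q_j(1-\hat q_j)$ and $\lambda'=\min(\lambda,1/2)$. Draw a vector from $\widehat\Pi$. Resample each coordinate in $J$ independently with probability $\min\{1,1/(2\lambda)\}$. Both vectors have law $\widehat\Pi$. The number of changes is a sum of independent indicators with mean $\lambda'$, so it equals one with probability at least $\lambda'(1-\lambda')\ge\lambda'/2$. It follows that $\lambda'\le4\widehat\Pi(\mathcal B^c)$.

If $\boldsymbol\beta^*$ is a mode of $\widehat\Pi$, then
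$$\widehat\Pi(\boldsymbol\beta_J\ne\boldsymbol\beta_J^*)\le\min(1,\lambda)\le2\lambda'\le8\widehat\Pi(\mathcal B^c).$$
Consequently,
$$\mathbb P(\boldsymbol\beta_J\ne\boldsymbol\beta_J^*)\le9\varepsilon+o(1).\tag{12}$$

Now condition on $\mathcal Z$ and $\boldsymbol\mu=X\boldsymbol\beta$. The pairs $(\beta_i,\beta_{n+i})$ with $\mu_i=0$ are independent. Each equals $(A,A)$ with probability $q^2/\{q^2+(1-q)^2\}\in[1/n,1/2]$, and $(0,0)$ otherwise. With probability $1-o(1)$, at most $3\sqrt n$ entries of $\boldsymbol\mu$ are non-zero. If also $\dim V\le n/4$, any guess of $\boldsymbol\beta_J$ is correct with conditional probability at most $(1-1/n)^{n/2-3\sqrt n}$.

Comparing with (12) gives $9\varepsilon+\mathbb P(\dim V>n/4)\ge1-e^{-1/2}-o(1)$, which exceeds $1/3$ for large $n$. $\square$

#### A.2.3. Proof of Theorem 3

**Proof:** We first bound the resampling error through the density ratio, in the spirit of Chatterjee and Diaconis (2018). Fix $(\mathcal Z,\mathbf r)$. Let $\iota=d\widehat\Pi_{\mathcal L}/d\widehat\Pi$, and let $\mathcal K$ be the law of the output of Stage 2(a). By Jensen's inequality,
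$$\frac{d\mathcal K}{d\widehat\Pi}(\mathbf b)=E\,\frac{M\iota(\mathbf b)}{\iota(\mathbf b)+\sum_{i=2}^M\iota(\mathbf b^{(i)})}\ge\frac{M\iota(\mathbf b)}{\iota(\mathbf b)+M}.$$
Hence
$$\mathbb E_{\mathbb Q}\,d_{\rm TV}(\mathcal K,\widehat\Pi_{\mathcal L})\le\mathbb E_{\mathbb Q}\min\{1,\iota(\boldsymbol\beta)/M\}.\tag{13}$$

Fix a positive integer $k_0$, and then $\epsilon>0$ with $k_0\epsilon+k_0^2\epsilon^2<\alpha$. By (11) and Lemma 4, with $\mathbb Q$-probability $1-o(1)$ the record satisfies $\dim V\le D$ and $|\mathcal F|\le(k+1)/\delta$.

For such a record, collect the centers supplied by (B2), the origin, and unit nets of the segments $\{bP_V\mathbf x_j:|b|\le A\}$ for $j\in\mathcal F$. These are at most $2p^\epsilon$ points. Let $\mathcal C$ be the set of sums of $k_0$ of them, with repetition allowed.

Recall that $\tau_j\ge\|(I-P_V)\mathbf x_j\|^2$ and $\mathbb E_{\mathbb Q}|\gamma_c|=k$. By Lemma 4, with probability at least $1-k/k_0-o(1)$ there is $\mathbf c\in\mathcal C$, depending only on $(\boldsymbol\beta,\mathcal Z)$, such that
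$$\|P_VX\boldsymbol\beta-\mathbf c\|\le\kappa:=k_0\epsilon\sqrt{\log p}.$$

Let $f_{\mathbf c}$ be the density of $N(\Lambda\mathbf c,\Lambda)$ on $V$. Let $f$ be the $\mathbb Q$-density of $\mathbf r$ given $\mathcal Z$, and $\bar f$ the average of $f_{\mathbf c}$ over $\mathcal C$. Then
$$\iota(\boldsymbol\beta)=\frac{f_{X\boldsymbol\beta}(\mathbf r)}{f(\mathbf r)}\le|\mathcal C|\cdot\frac{f_{X\boldsymbol\beta}(\mathbf r)}{f_{\mathbf c}(\mathbf r)}\cdot\frac{\bar f(\mathbf r)}{f(\mathbf r)}.$$

Given $(\boldsymbol\beta,\mathcal Z)$, the logarithm of the middle factor is $N(u^2/2,u^2)$ with $u\le\kappa$, because $P_V-\Lambda$ is positive semidefinite. It is therefore at most $\kappa^2$ with probability $1-o(1)$. The last factor has mean one given $\mathcal Z$, so it exceeds $1/\delta$ with probability at most $\delta$. Thus $\iota(\boldsymbol\beta)\le p^{k_0\epsilon+k_0^2\epsilon^2+o(1)}=o(M)$ with probability at least $1-k/k_0-o(1)$.

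Since $k_0$ is arbitrary and $k$ is bounded, (13) tends to zero. By (10), the left side of (13) also tends to zero with $\mathbb P$ in place of $\mathbb Q$. Theorem 1C and the convexity of total variation give the result. The cost follows from Remark 1. $\square$

#### A.2.4. Proof of Theorem 4

**Proof: [Part A.]** The bounds (2) remain valid for the design $\sqrt{1-\eta}\,X$, for which $\tau_j\ge(1-\eta)\|(I-P_V)\mathbf x_j\|^2$. By (10), it suffices to work under $\mathbb Q$.

Let $\mathcal F$ and $\mathcal W$ be as in Lemmas 4 and 5. With probability $1-o(1)$, every $j\notin\mathcal F\cup\mathcal W$ satisfies
$$(1-\eta)^3\beta_j^2\rho_j(d)^2\le\tau_j\beta_j^2\le\{2+o(1)\}\log p.$$
So every $j$ with $\beta_j^2\rho_j(d)^2\ge c_\eta\log p$ belongs to $\mathcal F\cup\mathcal W$.

Both sets are determined by $\mathcal Z$, and $\hat q_j=\mathbb Q(\beta_j\ne0\mid\mathcal Z)$. By (11), the two lemmas and the definition of $\gamma^\star$,
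$$\mathbb Q\big\{\gamma_c\cap(\mathcal F\cup\mathcal W)\not\subseteq\gamma^\star\big\}\le\delta+\frac{\delta\,(\mathbb E_{\mathbb Q}|\mathcal F|+d)}{d+k+1}\le2\delta.$$
Also $\mathbb E_{\mathbb Q}\sum_j\hat q_j=k$, so $\mathbb Q(|\gamma^\star|>d^\star)\le\delta$. Under (B1), $d^\star=p^{o(1)}$, and the cost follows from Remark 1.

**[Part B.]** The function $\rho_j(\cdot)$ is non-increasing and $d^\star\ge d$. By part A, on $\mathcal S$ we may therefore assume that $\gamma_c\subseteq\gamma^\star$ and $|\gamma^\star|\le d^\star$. Condition on $\boldsymbol\beta$ and $\mathcal Z$.

An active $j$ has $\|\tilde{\mathbf x}_j\|\ge\rho_j(d^\star)>0$. A covariate with $\tilde{\mathbf x}_j=\mathbf 0$ is thus inactive, and it is not selected. For every other $j\in\gamma^\star$,
$$\tilde{\mathbf x}_j'\mathbf y^{(2)}/\|\tilde{\mathbf x}_j\|\sim N(\sqrt\eta\,\beta_j\|\tilde{\mathbf x}_j\|,\,1).$$
The mean is zero for inactive $j$, and at least $\sqrt{2\eta\log p}$ in absolute value for active $j$. So the probability of any error is at most $2d^\star p^{-\eta/4}\to0$.

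Finally, $\hat\gamma$ is independent of $\boldsymbol\beta$ given $\mathbf y$. Its expected posterior probability therefore equals $\mathbb P(\hat\gamma=\gamma_c)$, which tends to one when $\mathbb P(\mathcal S)\to1$.

**[Part C.]** Let $\Gamma$ be the data-dependent set. Given the other coefficients, the log-likelihood ratio of $\beta_j=b$ against $\beta_j=0$ is $N(u/2,u)$ under the former, where $u=b^2\|\mathbf x_j\|^2\le(2-\epsilon)\log p$. It exceeds $(1-\epsilon/4)\log p$ with probability at most $p^{-\epsilon^2/64}$. Hence
$$\mathbb P(j\in\Gamma\mid\beta_j\ne0)\le p^{-\epsilon^2/64}+p^{1-\epsilon/4}\,\mathbb P(j\in\Gamma\mid\beta_j=0).$$
Multiplying by $k/p$ and summing over $j$ gives
$$\mathbb E|\Gamma\cap\gamma_c|\le kp^{-\epsilon^2/64}+\frac{kp^{-\epsilon/4}\,\mathbb E|\Gamma|}{1-k/p}\to0.\qquad\square$$
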